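# THE PROJECTION COMPLEXITY OF SLICED-WASSERSTEIN: A QUARTIC IMPROVEMENT OVER MONTE CARLO IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each direction in a sliced-Wasserstein estimate costs a pass over the data, and Monte Carlo turns $K$ passes into an error of order $K^{-1/2}$. Known faster rates deteriorate with the dimension. We determine the best rate that holds uniformly in the dimension and the number of points. Given the norms of the data points, an unbiased hierarchical estimator uses $K$ products with the data matrix or its transpose and estimates the normalized squared sliced 2-Wasserstein distance with error $O(K^{-2}\log^7K)$. The only assumption is that the data lie in the unit ball. No adaptive algorithm improves on $K^{-2}$. Accuracy $\varepsilon$ therefore takes $\widetilde\Theta(\varepsilon^{-1/2})$ products, against $\varepsilon^{-2}$ for Monte Carlo. Without the norms the optimal rate is $K^{-1}$, and without the transpose it is $K^{-1/2}$. The main step is a multiscale bound on the nuclear norm of the mean Hessian of the sliced cost, after a term computable from the norms is removed.

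## 1 INTRODUCTION

Sliced-Wasserstein (SW) distances average one-dimensional transport costs over directions (Rabin et al., 2012). For $N$ points in $\mathbb R^m$, one direction requires $O(Nm)$ operations for projection and $O(N\log N)$ for sorting. Projection dominates in high dimension. An example is the comparison of symmetric positive definite (SPD) matrices in logarithmic coordinates, where $m$ can be in the thousands (Bonet et al., 2023).

Hierarchical slicing projects on a small bank of directions and obtains further slices by mixing the results (Nguyen et al., 2023). Anonymous (2027) showed that mixing leaves a variance floor. The degree-two harmonic of the directional cost contributes variance inversely proportional to the bank size, however many mixtures are drawn. The worst-case error thus stays at the Monte Carlo rate. This leaves open how much accuracy a given number of passes can provide.

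We answer that question. A *projection* multiplies the data matrix by a direction. A *back-projection* forms a linear combination of the data points. Each is one matrix–vector *product*, and computing all the norms of the points costs as much as one more. The optimal worst-case root-mean-square errors with $K$ products are as follows.

| Access to the data | Optimal error | Products for error $\varepsilon$ |
|---|---|---|
| Projections, with or without norms | $\Theta(K^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Projections and back-projections | $\Theta(K^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| Projections, back-projections and norms | $\widetilde\Theta(K^{-2})$ | $\widetilde\Theta(\varepsilon^{-1/2})$ |

The tildes in the table hide powers of $\log K$ or $\log(1/\varepsilon)$. Nothing depends on $m$ or $N$.

**Contributions.** **(i) Removing the quadratic floor.** Back-projecting the gradients of mixed slices locates the directions responsible for the floor. This gives an unbiased integration method for nonlinear functions (Proposition 1). **(ii) Structure of the sliced cost.** We integrate out $O(k\log k)$ directions and subtract a control variate. Up to a smaller error, the remainder has standard deviation $\widetilde O(1/k)$, and its quadratic part has nuclear norm $\widetilde O(1/k)$ (Theorem 1). This holds for arbitrary discrete measures in the unit ball. **(iii) Optimal rates.** These results give the upper bounds in the table (Theorem 2). Matching lower bounds hold for all adaptive randomized algorithms (Theorem 3).

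## 2 RELATED WORK

**Precision of sliced estimates.** Orthogonal directions (Rowland et al., 2019), quasi-Monte Carlo (Nguyen et al., 2024) and control variates (Nguyen & Ho, 2024; Leluc et al., 2024) can all reduce the integration error. The rate of Leluc et al. improves the exponent $1/2$ by an amount of order $1/m$. We know of no earlier improvement of that exponent that is uniform in $m$. Our use of mixing starts from the harmonic decomposition of Anonymous (2027).

**Gaussian approximation of projections.** Random projections of a well-spread measure are close to a Gaussian scale mixture (Sudakov, 1978; Reeves, 2017). Nadjahi et al. (2021) use this to approximate SW without sampling, with an error fixed by the data. We enforce the required spread algorithmically and use the Gaussian mixture only to center a control variate. We also use a classical formula for $W_2^2$ in terms of distribution functions (see Bobkov & Ledoux, 2019). Vauthier et al. (2026) build SW estimators from such formulas.

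**Matrix–vector complexity.** Hutch++ estimates the trace of a positive semidefinite matrix at rate $K^{-1}$ (Meyer et al., 2021), by combining random sampling with a randomized range finder (Halko et al., 2011). Proposition 1 adapts that idea to a Hessian that cannot be multiplied directly. Norms are known to sharpen sketched inner products (Li et al., 2006). Our spread condition is related to the radial isotropy of Forster (2002). Our lower bounds use the rotation-invariance method for adaptive queries, as in Braverman et al. (2020).

## 3 BACKGROUND AND ADAPTIVE HIERARCHICAL ESTIMATION

**Objective.** Let $\mu,\nu$ be finitely supported probability measures in the unit ball of $\mathbb R^m$. List the atoms of both as the rows $x_1,\dots,x_N$ of a matrix $X$. Their weights $w_i$ sum to $2$. Put $\eta_i=1$ for atoms of $\mu$ and $\eta_i=-1$ for atoms of $\nu$. With $g\sim\mathcal N(0,I_m)$, define

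$$h(g)=W_2^2\big(\langle g,\cdot\rangle_\#\mu,\ \langle g,\cdot\rangle_\#\nu\big),\qquad D=\mathbb Eh(g)=m\,\mathrm{SW}_2^2(\mu,\nu).$$

The factor $m$ fixes the scale: translation by $v$ gives $D=\|v\|^2$. For data in a larger ball, errors are multiplied by the squared radius. Taking the $x_i$ to be Frobenius coordinates of matrix logarithms covers the SPD case.

**Access model.** An algorithm knows the $w_i$ and $\eta_i$. It makes at most $K$ adaptive queries $v\mapsto Xv$ or $c\mapsto X^\top c$, in exact real arithmetic. We say so when it also receives the norms $\|x_i\|$. Its error is the supremum of $(\mathbb E(\widehat D-D)^2)^{1/2}$ over all $m$, $N$ and inputs.

**Notation.** The symbols $c,C$ denote positive absolute constants, and $k\ge2$ is an integer. The standard normal distribution function and density are $\Phi$ and $\varphi$. A square-integrable function of $g$ has Hermite components $f_q$. Its quadratic component is

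$$f_2(g)=g^\top H_fg-\operatorname{Tr}H_f,\qquad H_f=\tfrac12\mathbb E[f(g)(gg^\top-I)],\qquad 2\|H_f\|_F^2\le\operatorname{Var}f.$$

Let $\operatorname{tail}_k(H)$ be the Frobenius distance from $H$ to the matrices of rank at most $k$. It is at most $\|H\|_*/\sqrt k$, where $\|\cdot\|_*$ is the nuclear norm.

**Splitting a direction.** The algorithm first finds an orthogonal projector $\Pi$ for which $X\Pi$ is known. Set

$$r_i=(I-\Pi)x_i,\qquad \sigma_i=\|r_i\|.$$

The norms determine $\sigma_i$, because $\sigma_i^2=\|x_i\|^2-\|\Pi x_i\|^2$. Call $i$ *active* if $\sigma_i>k^{-2}$, and then put $u_i=r_i/\sigma_i$. For independent standard Gaussians $z,g$, the direction $\Pi z+(I-\Pi)g$ is standard Gaussian. It sends $x_i$ to $a_i+\langle r_i,g\rangle$, where $a_i=\langle x_i,\Pi z\rangle$. Resampling $z$ needs no product.

**A control variate from the norms.** Put

$$T=10\sqrt{\log k},\qquad J=\lceil2\log_2k\rceil,\qquad \theta_j=2^{-j}(1-4^{-J})^{-1/2}.$$

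Then $\theta_0^2-\theta_J^2=1$ and $k^{-2}/2\le\theta_J\le2k^{-2}$.

For $\theta>0$ and $v\in\mathbb R^m$, replace each active atom by $\mathcal N(a_i+\langle r_i,v\rangle,\theta^2\sigma_i^2)$ and each inactive atom by $\delta_{a_i}$. Let $F^\mu_{\theta,v}$ and $F^\nu_{\theta,v}$ be the resulting distribution functions. Draw $(s,t)$ uniformly from $[-T,T]^2$ and write $\omega=(z,s,t)$. Suppressing $\omega$, define

$$\Delta_\theta(v)=F^\mu_{\theta,v}(s)-F^\nu_{\theta,v}(t),\qquad \Delta(g)=\Delta_{\theta_J}(g),\qquad S(g)=\operatorname{sgn}\Delta(g).$$

The mean $\bar\Delta=\mathbb E_g\Delta(g)=\Delta_{\theta_0}(0)$ depends on the data only through the known $a_i$ and $\sigma_i$.

Draw $k$ independent Gaussian pilot directions, and let $\widehat S$ be the average of $S$ over them. The function we integrate is $f=\mathbb E_\omega f_\omega$, where

$$f_\omega(g)=h\big(\Pi z+(I-\Pi)g\big)-4T^2\big(\widehat S+\operatorname{sgn}(t-s)\big)\big(\Delta(g)-\bar\Delta\big).\tag{1}$$

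For every projector and every pilot, $\mathbb Ef(g)=D$.

## 4 STATISTICAL AND COMPUTATIONAL PROPERTIES

### 4.1 Integration with a shared bank

Call $f=\mathbb E_\omega f_\omega$ *accessible through a matrix $R$* if the following hold. The variable $\omega$ can be sampled, and each $f_\omega$ is locally Lipschitz. For almost every $g$, one can compute from $(\omega,Rg)$ both $f_\omega(g)$ and a vector whose image under $R^\top$ is $\nabla f_\omega(g)$. Finally,

$$M^2=\mathbb E\big[f_\omega(g)^2+\|\nabla f_\omega(g)\|^2\big]<\infty.$$

Sorting makes $h$ accessible through $X$. The function (1) is accessible through $X(I-\Pi)$.

**Proposition 1 (Deflated hierarchical integration).** For accessible $f$, Algorithm 1 uses at most $16k$ products with $R$ or $R^\top$ and $2L$ mixed evaluations. Its output $\widehat I$ is unbiased for $\mathbb Ef$, and

$$\operatorname{Var}\widehat I\le C\left(\frac{\operatorname{tail}_k(H_f)^2}{k}+\frac{\operatorname{Var}f}{k^2}+\frac{M^2}{L}\right).\tag{2}$$

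*Proof sketch.* Mixing suppresses the Hermite degrees above two, in gradients as well as values. The mixed gradient of a bank $G$ is therefore close to $H_fG$. We integrate over the range of this matrix and use a fresh bank on its complement. See Appendix B.1. □

### 4.2 Spreading the residual directions

**Lemma 1 (Spread residuals).** Given the norms, $O(k\log^2k)$ products suffice to find $\Pi$ of rank $O(k\log k)$, together with $X\Pi$, such that with probability at least $1-Ck^{-10}$,

$$\sum_{i\text{ active}}w_iu_iu_i^\top\preceq\frac1kI.\tag{3}$$

The residuals in (3) are normalized. A short residual can still change the order of the projected points, so it must be controlled too. The proof is in Appendix B.2.

### 4.3 The sliced cost after the control variate

**Theorem 1 (Structure of the remainder).** Assume (3). The function (1) has a decomposition $f=f^*+e+\text{constant}$, where $f^*$ does not depend on the pilot and

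$$\operatorname{Var}f^*\le\frac{C\log^3k}{k^2},\qquad \|H_{f^*}\|_*\le\frac{C\log^3k}{k},\qquad \mathbb E\,e(g)^2\le\frac{C\log^3k}{k^3}.\tag{4}$$

The last expectation includes the pilot.

*Proof sketch.* Up to linear terms and a small error, the cost is the integral of $|\Delta|$ over $(s,t)$. It is nonlinear only where $\Delta$ changes sign. Under (3), the variance of $\Delta$ is at most a constant times $1/k$ times the local density of the projected measures. Where that density is large, $\Delta$ crosses zero quickly as $s$ or $t$ varies. The two effects cancel up to a logarithm.

For the nuclear norm, we reveal $g$ in $J$ Gaussian increments of geometrically decreasing size. At scale $\theta$, the same cancellation gives $\theta/k$ and differentiation costs $1/\theta$. Each scale contributes $\widetilde O(1/k)$. See Appendices B.3 and B.4. □

### 4.4 Optimal projection budgets

**Theorem 2 (Upper bounds).** Given the norms, Algorithm 2 uses $O(k\log^2k)$ products and returns an unbiased estimate with

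$$\big(\mathbb E(\widehat D-D)^2\big)^{1/2}\le C\,\frac{\log^3k}{k^2}.$$

Hence error $CK^{-2}\log^7K$ is attainable with $K\ge2$ products. Unbiased estimators also attain $CK^{-1}$ without norms, and $CK^{-1/2}$ with projections alone.

**Theorem 3 (Lower bounds).** Every adaptive randomized algorithm with $K\ge1$ products, biased or not, has error at least

1. $cK^{-2}$ if it may use projections, back-projections and norms;
2. $cK^{-1}$ if it does not receive the norms;
3. $cK^{-1/2}$ if it makes no back-projections, even when it receives the norms.

*Proof sketch.* Theorem 2 follows by inserting (4) into (2). For the first lower bound, take uniform measures on the unit spheres of two random subspaces of dimension proportional to $K$. The norms carry no information. The overlap of the subspaces enters $D$ with a coefficient of order $K^{-2}$, and it keeps a constant conditional variance after $K$ queries. See Appendices B.5 and B.6. □

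## 5 DISCUSSION AND CONCLUSION

No estimator that sees the data only through projections can beat the Monte Carlo rate uniformly in the dimension. Back-projections and norms cost no more than projections. Combined with hierarchical mixing, they reduce the required number of passes to its fourth root, up to logarithms, and this is optimal.

The results concern additive error for the value of $\mathrm{SW}_2^2$. They make no claim about particle gradients or other transport orders. A logarithmic gap remains in the last row of the table. The lower bounds count products, so they do not constrain fast structured multiplication. Constants and post-processing costs have not been optimized, and we report no experiments.

## A ALGORITHMS

All draws are independent. Mixing vectors $\psi_\ell,\psi'_\ell$ are uniform on $\mathbb S^{4k-1}$. The banks $G,G'\in\mathbb R^{m\times4k}$ and the vectors $\zeta_\ell\in\mathbb R^m$ are standard Gaussian.

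**Algorithm 1: Deflated hierarchical integration.**

1. Compute $RG$.
2. Form $Y=\frac{2k}{L}\sum_{\ell=1}^L\nabla f_{\omega_\ell}(G\psi_\ell)\,\psi_\ell^\top$. This is $R^\top$ times a known matrix with $4k$ columns.
3. Let $Q$ be the orthogonal projector onto the range of $Y$. Multiply $R$ by an orthonormal basis of that range, and compute $R(I-Q)G'$.
4. Return $\widehat I=\frac1L\sum_{\ell=1}^Lf_{\omega'_\ell}\big(Q\zeta_\ell+(I-Q)G'\psi'_\ell\big)$.

**Algorithm 2: Sliced-Wasserstein estimation with norms.**

1. Find $\Pi$ by the procedure of Appendix B.2, and set $R=X(I-\Pi)$. A product with $R$ or $R^\top$ costs one product with $X$ or $X^\top$.
2. Multiply $R$ by the $k$ pilot directions.
3. Apply Algorithm 1 to (1), with $L=k^5$.

## B PROOFS

### B.1 Proof of Proposition 1 (deflated hierarchical integration)

Append zero coordinates if necessary so that $m\ge k$, and write $H=H_f$. Let $\tau=\langle\psi,\psi'\rangle$ for independent mixing vectors. Its odd moments vanish, and

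$$\mathbb E\tau^2=\frac1{4k},\qquad \mathbb E\tau^{q+2}=\frac{q+1}{4k+q}\,\mathbb E\tau^q.$$

Thus $\mathbb E\tau^4\le3/(4k)^2$, and both $\mathbb E\tau^q$ and $q\,\mathbb E\tau^q$ are nonincreasing over even $q\ge2$. Given $\psi,\psi'$, the vectors $G\psi,G\psi'$ are standard Gaussians with correlation $\tau$. Mehler's formula gives

$$\mathbb E_G\,f_q(G\psi)f_q(G\psi')=\tau^q\|f_q\|_2^2,\qquad \mathbb E_G\langle\nabla f_q(G\psi),\nabla f_q(G\psi')\rangle=q\tau^{q-1}\|f_q\|_2^2,\tag{5}$$

and different degrees are orthogonal.

**The gradient sketch.** The component $f_2$ contributes exactly $HG$ to $\mathbb E[Y\mid G]$. Apply (5) to the other components and add the conditional sampling variance:

$$\mathbb E\|Y-HG\|_F^2\le4k^2\sum_{q\ge4}q\,\mathbb E\tau^q\,\|f_q\|_2^2+\frac{4k^2M^2}{L}\le3\operatorname{Var}f+\frac{4k^2M^2}{L}.$$

**Its range.** Write $H=H_1+H_2$, where $H_1=H_1VV^\top$ is a best rank-$k$ approximation and $V$ has $k$ orthonormal columns. The matrix $\Gamma=V^\top G$ is a $k\times4k$ standard Gaussian matrix. Its least singular value is at least $\sqrt k/2$, except with probability $e^{-k/8}$ (Davidson & Szarek, 2001).

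On that event, $H_1=H_1G\Gamma^\dagger V^\top$. Since $(I-Q)Y=0$,

$$\|(I-Q)H_1\|_F\le\frac2{\sqrt k}\big(\|H_2G\|_F+\|Y-HG\|_F\big).$$

On the exceptional event, use $\|(I-Q)H\|_F^2\le\operatorname{Var}f$. Since $\mathbb E\|H_2G\|_F^2=4k\operatorname{tail}_k(H)^2$, we obtain

$$\mathbb E\|(I-Q)H\|_F^2\le C\left(\operatorname{tail}_k(H)^2+\frac{\operatorname{Var}f}{k}+\frac{kM^2}{L}\right).\tag{6}$$

**The final bank.** Given $Q$, every argument in step 4 is standard Gaussian, so $\widehat I$ is unbiased. The function $\tilde f(g)=\mathbb E_\zeta f(Q\zeta+(I-Q)g)$ has variance at most $\operatorname{Var}f$ and quadratic coefficient $(I-Q)H(I-Q)$. Also $\mathbb E[\widehat I\mid Q,G']=\mathbb E_\psi\tilde f(G'\psi)$. By (5),

$$\operatorname{Var}(\widehat I\mid Q)\le\frac{2\|(I-Q)H\|_F^2}{4k}+\frac{3\operatorname{Var}f}{(4k)^2}+\frac{M^2}{L}.$$

Averaging and using (6) proves (2). □

### B.2 Proof of Lemma 1 (spread residuals)

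Start with $\Pi=0$, and let $A$ be the current left side of (3). Its trace is at most $2$. Since the $\sigma_i$ are known, multiplying by $A$ costs two products.

In each round, draw a standard Gaussian $\xi$ and normalize $A^q\xi$ to a unit vector $v$, with $q=\lceil30\log_2k\rceil$. Stop if $A^q\xi=0$ or $v^\top Av<1/(4k)$. Otherwise add $v$ to the range of $\Pi$, compute $Xv$, and update the $\sigma_i$. The vector $v$ is orthogonal to the previous range.

**Number of rounds.** The potential $\sum_iw_i\log(\sigma_i^2+k^{-4})$ lies in $[-8\log k,\,2\log2]$. Adding $v$ lowers it by at least

$$\sum_iw_i\frac{\langle r_i,v\rangle^2}{\sigma_i^2+k^{-4}}\ge\frac12v^\top Av\ge\frac1{8k}.$$

There are therefore $O(k\log k)$ rounds, each using $O(\log k)$ products.

**Correctness.** Suppose the top eigenvalue $\lambda_1$ of $A$ exceeds $1/k$. The part of $A^q\xi$ on eigenvalues below $\lambda_1/2$ has expected squared norm at most

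$$2(\lambda_1/2)^{2q-1}\le4k^{-59}\lambda_1^{2q}.$$

By Markov's inequality, this squared norm exceeds $k^{-24}\lambda_1^{2q}$ with probability at most $4k^{-35}$. The squared component on a top eigenvector falls below the same level with probability at most $k^{-12}$. Outside these events, $v^\top Av\ge\lambda_1/4$, and the procedure continues. A union bound over the rounds finishes the proof. □

### B.3 Two auxiliary estimates

Put $\lambda=1/k$. Sums involving $u_i$ run over active atoms. Condition (3) implies, for all real $c_i$,

$$\Big\|\sum_iw_ic_iu_i\Big\|^2\le\lambda\sum_iw_ic_i^2.\tag{7}$$

**Lemma 2 (Concentration).** Assume (3). Let $\phi_i:\mathbb R\to[0,1]$ be measurable, and set

$$W=\sum_i\eta_iw_i\phi_i(\langle u_i,g\rangle),\qquad V=\sum_iw_i\operatorname{Var}\phi_i(\langle u_i,g\rangle).$$

Then $\operatorname{Var}W\le2\lambda V$ and $\|W-\mathbb EW\|_4^2\le C\lambda(V+\lambda)$.

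*Proof.* The geometric Brascamp–Lieb inequality states that

$$\mathbb E\prod_iF_i(\langle u_i,g\rangle)^{c_i}\le\prod_i\big(\mathbb EF_i(\langle u_i,g\rangle)\big)^{c_i}$$

for $F_i\ge0$, $c_i\ge0$ and unit vectors with $\sum_ic_iu_iu_i^\top=I$ (see Barthe et al., 2011, Section 3.1). It extends to $\sum_ic_iu_iu_i^\top\preceq I$ by completing the decomposition and using constant functions.

Take $c_i=w_i/\lambda$ and $F_i=\exp(\beta\lambda\eta_i(\phi_i-\mathbb E\phi_i))$, with $|\beta|\le1/\lambda$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb Ee^{\beta(W-\mathbb EW)}\le e^{\beta^2\lambda V}.$$

Letting $\beta\to0$ bounds the variance. Taking $\beta=\pm(\lambda V+\lambda^2)^{-1/2}$ bounds the fourth moment. □

**Lemma 3 (Crossing bound).** Let $F_1,F_2$ be distribution functions whose absolutely continuous parts have densities $p_1,p_2$. Suppose $\kappa\ge k^{-4}$, $\alpha\ge0$ and

$$\alpha(s,t)^2\le C\kappa\big(p_1(s)+p_2(t)+\kappa\big).$$

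Then

$$\iint_{[-T,T]^2}\alpha\,\min\Big\{1,\frac{\alpha}{|F_1(s)-F_2(t)|}\Big\}\,ds\,dt\le C\kappa\log^{3/2}k.$$

The minimum is read as $1$ when the denominator vanishes.

*Proof.* Write $b=|F_1(s)-F_2(t)|$. The integrand is at most

$$\frac{\alpha(\alpha+\kappa)}{b+\kappa}\le C\kappa\left(\frac{p_1(s)+p_2(t)}{b+\kappa}+1\right).$$

The image of $p_1(s)\,ds$ under $F_1$ is dominated by Lebesgue measure on $[0,1]$. For each $t$, it follows that

$$\int\frac{p_1(s)}{b+\kappa}\,ds\le\int_0^1\frac{du}{|u-F_2(t)|+\kappa}\le2\log(1+1/\kappa).$$

The $p_2$ term is symmetric. The total is at most $C\kappa(T\log k+T^2)$. □

### B.4 Proof of Theorem 1 (structure of the remainder)

Write $\mathcal I[\,\cdot\,]=4T^2\mathbb E_\omega[\,\cdot\,]=\mathbb E_z\iint_{[-T,T]^2}(\cdot)\,ds\,dt$.

**The cost as a double integral.** For the monotone coupling $(U_1,U_2)$ of $F_1,F_2$, one has $\Pr(U_1\le s,\,U_2>t)=(F_1(s)-F_2(t))_+$. Twice the integral of this over $s<t$ is $\mathbb E(U_2-U_1)_+^2$. Adding the symmetric term shows that

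$$h^\circ(z,g)=\iint_{[-T,T]^2}\big(|\Delta(g)|+\operatorname{sgn}(t-s)\Delta(g)\big)\,ds\,dt$$

is the squared Wasserstein distance between the laws $F^\mu_{\theta_J,g}$ and $F^\nu_{\theta_J,g}$, clipped to $[-T,T]$.

Compare these laws with the true projections along $\Pi z+(I-\Pi)g$. Smoothing moves an active atom by $O(k^{-2})$ in $L^4$. Dropping an inactive residual does the same. Clipping moves an atom by at most $Ce^{-T^2/16}\le Ck^{-2}$ in $L^4$, since its position is a centered Gaussian of variance at most $2$. The triangle inequality for $W_2$ gives $\|\sqrt h-\sqrt{h^\circ}\|_4\le Ck^{-2}$. Since $h(v)\le2\sum_iw_i\langle x_i,v\rangle^2$, we have $\|h\|_2\le C$, and therefore

$$\|h-h^\circ\|_2\le Ck^{-2}.\tag{8}$$

Put $\xi(g)=\Delta(g)-\bar\Delta$. By (1), $f=f^*+e+\text{constant}$, where

$$f^*=\mathcal I\big[\,|\Delta|-(\mathbb E_gS)\Delta\,\big],\qquad e=\mathbb E_z[h-h^\circ]-\mathcal I\big[(\widehat S-\mathbb E_gS)\,\xi\big].$$

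**Revealing the direction by scales.** Fix $\omega$. Let $g_0=0$, and let the increments $g_{j+1}-g_j$ be independent with laws $\mathcal N(0,(\theta_j^2-\theta_{j+1}^2)I)$. Then $g=g_J$ is standard Gaussian. A subscript $j$ on $\mathbb E$, $\Pr$ or $\operatorname{Var}$ denotes conditioning on $g_0,\dots,g_j$.

Let $s_i=s$ for atoms of $\mu$ and $s_i=t$ for atoms of $\nu$. Define

$$\Delta^{(j)}=\Delta_{\theta_j}(g_j),\qquad y_{ij}=\frac{s_i-a_i-\langle r_i,g_j\rangle}{\theta_j\sigma_i},\qquad \rho_j=\sum_{i\text{ active}}w_i\frac{\varphi(y_{ij})}{\theta_j\sigma_i}.$$

By Gaussian convolution, $\Delta^{(j)}$ and $\rho_j$ are martingales, with $\Delta^{(0)}=\bar\Delta$ and $\Delta^{(J)}=\Delta$. For fixed $(z,g_j)$, they have the forms $F_1(s)-F_2(t)$ and $p_1(s)+p_2(t)$ of Lemma 3. Since $\sigma_i\le1$,

$$\sum_iw_i\varphi(y_{ij})\le\theta_j\rho_j.\tag{9}$$

The variable $\Phi(y_{iJ})$ lies in $[0,1]$ and has conditional mean $\Phi(y_{ij})$. Its conditional variance is thus at most $\Phi(y_{ij})(1-\Phi(y_{ij}))\le2\varphi(y_{ij})$. Apply Lemma 2 to the rescaled Gaussian $g-g_j$. With (9), this gives

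$$\operatorname{Var}_j\Delta\le\alpha_j^2:=4\lambda\theta_j\rho_j,\qquad \|\xi\|_4^2\le C\lambda(\rho_0+\lambda).\tag{10}$$

**Variance and pilot error.** Put $\bar S=\operatorname{sgn}\bar\Delta$. Whenever $S\ne\bar S$, we have $|\xi|=|\Delta|+|\bar\Delta|$. Let $g,g'$ be standard Gaussians with any joint law. Minkowski's, Hölder's and Markov's inequalities give

$$\Big\|\mathcal I\big[\,|S(g')-\bar S|\,|\xi(g)|\,\big]\Big\|_2\le2\,\mathcal I\left[\|\xi\|_4\min\Big\{1,\frac{\|\xi\|_4}{|\bar\Delta|}\Big\}\right]\le C\lambda\log^{3/2}k.\tag{11}$$

The last step uses (10) and Lemma 3 with $\kappa=\lambda$.

For $g'$ independent of $g$, and up to a constant,

$$f^*(g)=\mathcal I\big[(S(g)-\bar S)\Delta(g)\big]-\mathbb E_{g'}\mathcal I\big[(S(g')-\bar S)\xi(g)\big].$$

Bound the first term by (11) with equal arguments, and the second by (11) with independent arguments. This proves the first inequality in (4).

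Given $g$, the pilot term of $e$ averages $k$ independent centered variables. Its second moment is at most

$$\frac1k\,\mathbb E\Big(\mathcal I\big[(S(g')-\bar S)\xi(g)\big]\Big)^2\le\frac{C\log^3k}{k^3}.$$

Together with (8), this proves the third inequality.

**The nuclear norm as a covariance.** Fix a symmetric $P$ with operator norm at most $1$, and put $Z=\langle Pg,\nabla\Delta(g)\rangle$. The function $\Delta$ is smooth with uniformly bounded gradient, and $\nabla|\Delta|=S\,\nabla\Delta$ almost everywhere. Gaussian integration by parts gives

$$2\operatorname{Tr}(PH_{f^*})=\mathbb E\langle Pg,\nabla f^*(g)\rangle=\mathcal I\big[\operatorname{Cov}_g(S,Z)\big].\tag{12}$$

Let $Z_j=\mathbb E_jZ$. Martingale increments are orthogonal to functions of the past, so

$$\operatorname{Cov}_g(S,Z)=\sum_{j=0}^{J-1}\mathbb E\big[(S-\operatorname{sgn}\Delta^{(j)})(Z_{j+1}-Z_j)\big].\tag{13}$$

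**Size of one increment.** Define $\phi_{ij}(y)=\Phi\big((s_i-a_i-\sigma_iy)/(\theta_j\sigma_i)\big)$. Integration by parts in $g-g_j$ shows that $Z_j$ is the value at $v=g_j$ of

$$\sum_i\eta_iw_i\Big[\phi_{ij}'\,\langle Pu_i,v\rangle+(\theta_j^2-\theta_J^2)\langle u_i,Pu_i\rangle\,\phi_{ij}''\Big],$$

with derivatives evaluated at $\langle u_i,v\rangle$. The gradient of this expression in $v$ is

$$P\sum_i\eta_iw_i\phi_{ij}'u_i+\sum_i\eta_iw_i\Big[\phi_{ij}''\,\langle Pu_i,v\rangle+(\theta_j^2-\theta_J^2)\langle u_i,Pu_i\rangle\,\phi_{ij}'''\Big]u_i.$$

At $v=g_j$ we have $|\phi_{ij}^{(l)}|^2\le C\theta_j^{-2l}\varphi(y_{ij})$ for $l=1,2,3$, because a polynomial times $\varphi$ is bounded. By (7) and $\theta_j\le2$,

$$\|\nabla Z_j\|^2\le C\lambda\theta_j^{-4}\sum_iw_i\varphi(y_{ij})\big(1+\langle Pu_i,g_j\rangle^2\big).$$

Use this at level $j+1$ in the Gaussian Poincaré inequality. The increment $g_{j+1}-g_j$ has coordinate variance at most $\theta_j^2=4\theta_{j+1}^2$. Split each term according to whether $|\langle Pu_i,g_{j+1}\rangle|\le T$. Then (9) and $\mathbb E_j\rho_{j+1}=\rho_j$ yield

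$$\operatorname{Var}_jZ_{j+1}\le C\theta_j^{-2}\big(T^2\alpha_j^2+B_j\big),\tag{14}$$

where

$$B_j=\mathbb E_j\sum_iw_i\langle Pu_i,g_{j+1}\rangle^2\,\mathbf 1\{|\langle Pu_i,g_{j+1}\rangle|>T\}.$$

Each inner product here is a centered Gaussian of variance at most $1$. Hence $\mathbb EB_j\le Ce^{-T^2/4}=Ck^{-25}$.

**Summing the scales.** By (10) and Chebyshev's inequality,

$$\Pr\nolimits_j\big(S\ne\operatorname{sgn}\Delta^{(j)}\big)^{1/2}\le\min\{1,\alpha_j/|\Delta^{(j)}|\}.$$

Conditional Cauchy–Schwarz and (14) bound the absolute value of the $j$th term of (13) by

$$\frac{CT}{\theta_j}\,\mathbb E\left[\alpha_j\min\Big\{1,\frac{\alpha_j}{|\Delta^{(j)}|}\Big\}\right]+Ck^{-10}.$$

Integrate over $(s,t)$ with $(z,g_j)$ fixed. Lemma 3 applies with $\kappa=\lambda\theta_j\ge k^{-4}$. The $j$th term therefore contributes to (12) at most

$$\frac{CT}{\theta_j}\cdot\lambda\theta_j\log^{3/2}k+CT^2k^{-10}\le C\lambda\log^2k.$$

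There are $O(\log k)$ terms. Taking the supremum over $P$ gives $\|H_{f^*}\|_*\le C\lambda\log^3k$. □

### B.5 Proof of Theorem 2 (upper bounds)

**With norms.** Lemma 1 and Proposition 1 give the product count. The estimate is unbiased conditionally on every projector and pilot.

Suppose (3) holds. The gradient of $h$ satisfies $\|\nabla h\|\le4\sqrt h$ almost everywhere. By (7) and (9),

$$\mathbb E_{\omega,g}\|\nabla\Delta\|^2\le\lambda\theta_J^{-1}\,\mathbb E\rho_J\le2k,$$

since $\rho_J$ averages to at most $1/T$ over $(s,t)$. Thus $M^2\le CT^4k$. Theorem 1 gives, on average over the pilot,

$$\mathbb E\operatorname{Var}f\le\frac{C\log^3k}{k^2},\qquad \mathbb E\operatorname{tail}_k(H_f)^2\le\frac{2\|H_{f^*}\|_*^2}{k}+2\,\mathbb E\|H_e\|_F^2\le\frac{C\log^6k}{k^3}.$$

With $L=k^5$, inequality (2) bounds the mean squared error by $Ck^{-4}\log^6k$.

If (3) fails, the output still has second moment at most $\mathbb Ef_\omega(g)^2\le CT^4$. This event contributes at most $CT^4k^{-10}$. Choosing $k$ of order $K/\log^2K$ gives the bound in terms of $K$. A single slice covers bounded $K$.

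**Without norms.** Let $\Sigma=\sum_iw_ix_ix_i^\top$, so that $\operatorname{Tr}\Sigma\le2$. The function

$$b(g)=2g^\top\Sigma g-h(g)=\max_\pi\int\langle x+y,g\rangle^2\,d\pi(x,y),$$

with the maximum over couplings of $\mu$ and $\nu$, is convex and homogeneous of degree two. Hence $H_b\succeq0$ and $\operatorname{Tr}H_b=\frac12\mathbb E\langle g,\nabla b\rangle=\mathbb Eb\le4$. It follows that $\|H_h\|_*\le8$. Proposition 1 with $f=h$ and $L=k^2$ gives error $C/k$.

**With projections alone.** Averaging $K$ independent values of $h$ gives error at most $\|h\|_2/\sqrt K\le C/\sqrt K$. □

### B.6 Proof of Theorem 3 (lower bounds)

We place a prior on the input and condition on the algorithm's randomness. The mean squared error is at least the expected conditional variance of $D$ given the answers. In parts 1 and 2, let $d=C_1K$ for a sufficiently large absolute integer $C_1\ge10$.

**Part 1: the instance.** Let $V_0,V:\mathbb R^d\to\mathbb R^{2d}$ be linear isometries, with $V_0$ fixed and $V$ uniformly random. Choose a finitely supported measure on $\mathbb S^{d-1}$ within $W_2$ distance $d^{-3}$ of the uniform law. Let $\mu$ and $\nu$ be its images under $V_0$ and $V$. All norms equal $1$, and one product with $V$ or $V^\top$ answers any query.

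For the uniform law, the two projected measures are multiples of one symmetric law of variance $1/d$. Consequently, uniformly in $V$,

$$D=\frac1d\,\mathbb E\big(\|V_0^\top g\|-\|V^\top g\|\big)^2+O(d^{-3}).$$

Let $\beta_j$ be the squared norm of the degree-$2j$ Hermite component of $\|\zeta\|$, for $\zeta\sim\mathcal N(0,I_d)$. With $y=\|\zeta\|^2/d-1$,

$$\|\zeta\|=\sqrt d\,\big(1+y/2-y^2/8+O(|y|^3)\big).$$

Since $\operatorname{Var}y=2/d$ and $\|y^l\|_2=O(d^{-l/2})$ for $l=2,3$, we get $\beta_1\to1/2$, $\beta_2=O(1/d)$ and $\sum_{j\ge3}\beta_j=O(d^{-2})$.

Put $A=V_0^\top VV^\top V_0$ and $\gamma=\operatorname{Tr}A/d\in[0,1]$. The components of degrees two and four are multiples of the Wick-ordered forms of $\|\zeta\|^2$ and $\|\zeta\|^4$. By Wick's formula, their correlations between $V_0^\top g$ and $V^\top g$ are

$$\gamma\qquad\text{and}\qquad\frac{(\operatorname{Tr}A)^2+2\operatorname{Tr}A^2}{d(d+2)}=\gamma^2+O(1/d).$$

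Therefore

$$D=\text{constant}-\frac2d\big(\beta_1\gamma+\beta_2\gamma^2\big)+O(d^{-3}).\tag{15}$$

**Part 1: what the queries leave unknown.** Maintain subspaces $E\subset\mathbb R^d$ and $E'\subset\mathbb R^{2d}$. After a query $Vx$, add $x$ to $E$ and $Vx$ to $E'$. After a query $V^\top y$ with answer $x$, also reveal $Vx$; add $x$ to $E$ and both $y$ and $Vx$ to $E'$.

At the end, $\dim E\le K$, $\dim E'\le2K$, the restriction of $V$ to $E$ is known, and $V(E^\perp)\subset E'^\perp$. Left multiplication by an orthogonal map fixing $E'$ pointwise preserves the prior and every answer. Conditionally, $V(E^\perp)$ is thus a uniform subspace of $E'^\perp$. Its dimension $r$ lies in $[d-K,d]$, and $n=\dim E'^\perp$ lies in $[2d-2K,2d]$.

Let $P$ be the projector onto this random subspace, and let $B$ be the compression of $V_0V_0^\top$ to $E'^\perp$. Then $\operatorname{Tr}A$ is a known number plus $\operatorname{Tr}(BP)$.

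The traceless part of $P$ has squared norm $r(n-r)/n$. It is isotropic in the space of traceless symmetric matrices, which is irreducible under conjugation and has dimension $(n-1)(n+2)/2$. Hence

$$\operatorname{Var}\operatorname{Tr}(BP)=\frac{2r(n-r)}{n(n-1)(n+2)}\Big\|B-\frac{\operatorname{Tr}B}{n}I\Big\|_F^2.$$

The eigenvalues $0$ and $1$ of $B$ each have multiplicity at least $d-2K$. The squared norm on the right is therefore at least $(d-2K)/2$, and the variance is bounded below by an absolute constant.

So $\gamma$ has conditional standard deviation at least $c/d$. The map $\gamma\mapsto\beta_1\gamma+\beta_2\gamma^2$ has slope at least $\beta_1$ on $[0,1]$. By (15), $D$ has conditional standard deviation at least $cd^{-2}-O(d^{-3})$. This proves part 1.

**Part 2.** Let $\nu=\delta_0$, and let $\mu$ be uniform on the rows of $\Gamma/(2\sqrt d)$, where $\Gamma$ is a $d\times d$ standard Gaussian matrix. Then $D=\|\Gamma\|_F^2/(4d^2)$.

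Given the answers, the block of $\Gamma$ orthogonal to all left and right queries is still standard Gaussian, and the remaining blocks are known. The unknown block has at least $(d/2)^2$ entries, so the conditional variance of $D$ is at least $1/(32d^2)$.

Some row leaves the unit ball with probability at most $de^{-cd}$. Clip the algorithm's output to $[0,4]$, which cannot increase its error on valid inputs. By Cauchy–Schwarz, invalid inputs then contribute $o(d^{-2})$ to the mean squared error. This proves part 2.

**Part 3.** Let $\mu=\delta_x$ and $\nu=\delta_y$, where $(x,y)$ is a uniformly rotated pair of unit vectors. Take $\langle x,y\rangle=\pm\delta$ with a fair random sign, so that $D=2\mp2\delta$.

We may assume that the queries are orthonormal. By rotation invariance, the answers have the law of the first $K$ coordinate pairs of $(x,y)$. A fixed corner of a Haar orthogonal matrix, multiplied by $\sqrt m$, converges in total variation to a standard Gaussian matrix as $m\to\infty$ (Diaconis et al., 1992). The rescaled answers therefore converge to $K$ independent normal pairs with correlation $\pm\delta$.

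The two limiting laws have relative entropy $O(K\delta^2)$. For $\delta=c/\sqrt K$ and large $m$, Pinsker's inequality puts the two laws of the answers within total variation $1/2$. Every estimator then errs by at least $2\delta$ with probability at least $1/4$. □

## C COMPUTATIONAL COST

Count Gaussian draws and evaluations of $\Phi$ and $\varphi$ as unit operations. The products and orthonormalizations in Algorithm 2 cost $O(Nmk\log^2k)$. Each of its $2k^5$ mixed evaluations costs $O(Nk\log k+N\log N)$, independently of $m$. Error $\varepsilon$ is therefore reached in

$$\widetilde O\big(Nm\,\varepsilon^{-1/2}+N\varepsilon^{-3}\big)$$

operations, where the tilde now also hides $\log N$. Independent dense slices require $\widetilde O(Nm\,\varepsilon^{-2})$. Up to logarithms, the new bound is smaller once $m$ exceeds $1/\varepsilon$.
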